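# Hidden Learning Rates: Which Step Sizes Does Coin Sampling Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Coin sampling replaces the learning rate of a particle sampler by a population of gamblers. We ask which learning rates these gamblers end up using in the adaptive version of the method, the one run in practice. Except when a gradient sets a new record, the method is exactly gradient descent with one positive rate per particle and coordinate. On bounded trajectories approaching a nondegenerate minimum, these rates stay bounded away from zero and the gradients are summable.

We then study Gaussian targets, started from a translate of the target. If the coordinates are independent, the gamblers find the Newton step up to a universal factor, and convergence is linear at a speed independent of the condition number. If the target is a Gaussian random walk of length $d$, they can learn exponentially small rates: from arbitrarily accurate initialisations, the sampler leaves the target and stays away for $2^d/(100\sqrt d)$ iterations. Finally, in Coin SVGD with the median heuristic, a small initial spread of the particles acts as a learning rate.

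## 1. Introduction

Much of Bayesian computation reduces to sampling a density $\pi\propto e^{-U}$ on $\mathbb R^d$. Stein variational gradient descent (SVGD; Liu & Wang, 2016), maximum mean discrepancy descent (Arbel et al., 2019) and kernel Stein discrepancy descent (KSDD; Korba et al., 2021) do so by moving particles along a force field. Each needs a learning rate. Sharrock & Nemeth (2023) proposed *coin sampling*, which instead obtains the particle positions from the betting games of Orabona & Pál (2016).

Their analysis concerns a version that requires a known bound on the gradients. Their experiments use an adaptive version, derived from the COCOB-Backprop optimiser of Orabona & Tommasi (2017), which they also recommend. It often matches a tuned sampler and sometimes outperforms it. To our knowledge, no convergence rate has been published for it.

An algorithm with no learning rate among its inputs still takes steps, and each step can be divided by the force that caused it. **Which learning rates does coin sampling learn, and are they good ones?**

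We first derive an exact formula for these rates. Near a nondegenerate minimum they do not decay to zero. In the Gaussian setting of Sharrock & Nemeth (2023, Proposition 3.4), and under their bounded-gradient assumption, this gives a Kullback–Leibler (KL) error of $O(T^{-2})$. Their bound for the non-adaptive method is $O(\sqrt{\log T/T})$.

The quality of the rates depends sharply on the target. For independent Gaussian coordinates, the rate of each coordinate is comparable to its variance. For a Gaussian random walk, the gamblers can create a speculative bubble whose collapse leaves the rates exponentially small for all time. Gradient descent solves the same problem in polynomial time.

**Related work.** Orabona & Tommasi (2017) illustrate an effective learning rate for coin betting numerically. Peng et al. (2026, App. I.2) rewrite the scalar Krichevsky–Trofimov update, with a known gradient bound, as a gradient step plus a pull towards the origin. Proposition 3.1 is the analogue for the adaptive rule, where the pull is absent. Its upper bound resembles the distance-over-gradients rule of Ivgi et al. (2023).

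Our convergence proof separates bounded from unbounded accumulators, as in analyses of AdaGrad (Ward et al., 2020; Traoré & Pauwels, 2021). It then uses a length argument of the kind introduced by Łojasiewicz (1963) and Polyak (1963).

Cutkosky & Boahen (2017) proved exponential penalties for online learning without prior bounds, against an adversary whose gradients grow rapidly. In our example the target is a fixed Gaussian, and the algorithm generates the large gradients itself. The example uses the finite speed of propagation on tridiagonal quadratics, familiar from oracle lower bounds (Nesterov, 2004).

## 2. Preliminaries

### 2.1 Adaptive Coin Betting

A gambler makes real bets $y_0,y_1,\dots$ and observes an outcome $c_t\in\mathbb R$ after betting $y_t$. Starting from $L_0=S_0=H_0=R_0=0$, define

$$
L_t=\max_{s<t}|c_s|,\quad S_t=\sum_{s<t}c_s,\quad H_t=L_t+\sum_{s<t}|c_s|,\quad R_{t+1}=\max(R_t+c_ty_t,0).
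$$

The bet is zero while $L_t=0$. Afterwards the betting fraction, wealth and bet are

$$
\beta_t=\frac{S_t}{H_t},\qquad w_t=1+\frac{R_t}{L_t},\qquad y_t=\beta_tw_t. \tag{1}
$$

Multiplying all outcomes by a positive constant leaves the bets unchanged. Negating the outcomes negates the bets. We call round $t$ a *record* if $|c_t|>L_t$, and *ordinary* if $L_t>0$ and $|c_t|\le L_t$.

### 2.2 Adaptive Coin Sampling

Each coordinate of each particle has its own gambler. Its position is $x_t=x_0+y_t$, and its outcome is the corresponding coordinate of the force. This is Algorithms 5 and 6 of Sharrock & Nemeth (2023). Their printed numerator starts at $s=1$; we start all accumulators at the same index, as in COCOB-Backprop. We do not consider the additional floor on $H_t$ which they use for neural networks.

Given a functional $\mathcal F$, the force is the negative Wasserstein gradient $-\nabla_{W_2}\mathcal F(\mu_t)$ at the current law $\mu_t$. With $N$ particles, as in Coin KSDD, put $F(x)=\mathcal F(\frac1N\sum_i\delta_{x^i})$ on $\mathbb R^n$, where $n=Nd$. Up to a positive factor, which we drop, the outcome vector is

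$$
c_t=-\nabla F(x_t). \tag{2}
$$

Coin SVGD uses a kernel $k$ and the force

$$
c^i=-\frac1N\sum_l k(x^l,x^i)\nabla U(x^l)+r^i(x),\qquad r^i(x)=\frac1N\sum_l\nabla_1k(x^l,x^i). \tag{3}
$$

## 3. The Learning Rates of Coin Sampling

### 3.1 Coin Sampling as Gradient Descent

The first result holds for arbitrary outcomes, and hence for every sampler above. Write $M_t=\max(1,|y_0|,\dots,|y_t|)$.

**Proposition 3.1.** *In an ordinary round, $y_{t+1}=y_t+\gamma_tc_t$, where*

$$
\gamma_t=\frac{w_{t+1}(1-\beta_t\operatorname{sgn}c_t)}{H_{t+1}}+\theta_t\frac{w_t\beta_t^2}{L_t}. \tag{4}
$$

*Here $\theta_t\in[0,1]$, with $\theta_t=1$ if $R_t+c_ty_t\ge0$. Moreover,*

$$
\frac{3}{4H_{t+1}}\le\gamma_t\le\frac{3M_t}{L_t}. \tag{5}
$$

*Proof.* See App. A.1. ∎

We call $\gamma_t$ the gambler's *learning rate*. By (5), a single large outcome caps all later rates, unless the gambler travels correspondingly far.

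### 3.2 Theoretical Results

We now consider the gradient case (2).

**Assumption 3.2.** The gradient $\nabla F$ is locally Lipschitz, and the iterates $(x_t)$ are bounded.

A *nondegenerate well* is a compact set $\mathcal M$ with an open neighbourhood $O$ and constants $F^*,C$ such that

$$
\mathcal M=\{x\in O:F(x)=F^*\},\qquad 0\le F-F^*\le C\|\nabla F\|^2\ \text{ on }O.
$$

A local minimiser with positive definite Hessian is an example. The definition also allows manifolds of minimisers, which arise for rotationally symmetric targets.

**Assumption 3.3.** Some accumulation point of $(x_t)$ lies in a nondegenerate well.

**Theorem 3.4.** *Under Assumptions 3.2 and 3.3,*

$$
\sum_t\|\nabla F(x_t)\|<\infty,
$$

*and $x_t$ converges to a point of the well. Every gambler who sees a nonzero outcome has finitely many records, has a convergent state, and satisfies*

$$
0<\liminf_t\gamma_t\le\limsup_t\gamma_t<\infty .
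$$

*If $R_\infty>0$, its rates along positive and negative outcomes converge respectively to*

$$
\gamma^\pm=w_\infty\Big(\frac{1\mp\beta_\infty}{H_\infty}+\frac{\beta_\infty^2}{L_\infty}\Big).
$$

*If $F$ is strongly convex with locally Lipschitz gradient, both assumptions follow from $\sup_t\|\nabla F(x_t)\|<\infty$.*

*Proof.* See App. B.1. ∎

Summability cannot be improved to linear convergence, or even to an error of $O(t^{-1-\varepsilon})$. The learned rate may sit exactly at the threshold of stability.

**Proposition 3.5.** *There is a strongly convex $F:\mathbb R\to\mathbb R$, with Lipschitz derivative and minimiser $x^*$, for which $|x_t-x^*|\sim1/(t\log^2t)$ when $x_0=0$.*

*Proof.* See App. B.2. ∎

## 4. Results for Specific Models

### 4.1 Gaussian Targets

In Secs. 4.1–4.3 we take $\mathcal F=\mathrm{KL}(\cdot|\pi)$, $\pi=\mathcal N(m_\pi,\Sigma)$ and $\mu_0=\mathcal N(m_0,\Sigma)$. Write $\Delta=m_\pi-m_0$.

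If $\mu_t=\mathcal N(m_t,\Sigma)$, every particle feels the same force

$$
c_t=\nabla\log(\pi/\mu_t)=\Sigma^{-1}(m_\pi-m_t).
$$

By induction, $\mu_t=\mathcal N(m_t,\Sigma)$ for all $t$. The mean $m_t=m_0+y_t$ follows (1) and (2), with

$$
F(m_t)=\tfrac12(m_t-m_\pi)^\top\Sigma^{-1}(m_t-m_\pi)=\mathrm{KL}(\mu_t|\pi).
$$

Sharrock & Nemeth (2023) use this reduction for their non-adaptive method.

**Corollary 4.1.** *If the forces are bounded along the trajectory, then $\sum_tW_2(\mu_t,\pi)<\infty$ and $\mathrm{KL}(\frac1T\sum_{t=1}^T\mu_t\,|\,\pi)=O(T^{-2})$.*

*Proof.* See App. B.3. ∎

The remaining results require no boundedness assumption.

### 4.2 Independent Coordinates

Let $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. Newton's method uses the rate $\sigma_j^2$ in coordinate $j$.

**Theorem 4.2.** *For all variances, all initial means and all $t\ge0$,*

$$
|m_{t,j}-m_{\pi,j}|\le4(1+\Delta_j^2)\,0.9^t .
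$$

*If $|\Delta_j|>1/2$, coordinate $j$ never overshoots, and*

$$
\lim_{t\to\infty}\gamma_{t,j}/\sigma_j^2\in[2\sqrt2-2,\,1].
$$

*This limit tends to $1$ as $|\Delta_j|\to\infty$. If $0<|\Delta_j|<1/2$, then $\gamma_{t,j}/\sigma_j^2\in[0.47,2.5]$ for all $t\ge3$.*

*Proof.* See App. B.4. ∎

For condition number $\kappa$, the best single learning rate has contraction factor $(\kappa-1)/(\kappa+1)$. Coin sampling therefore beats every such rate on sufficiently ill-conditioned targets of this form.

### 4.3 The Gaussian Random Walk

Now let $\Sigma_{jl}=\min(j,l)$. This is discretised Brownian motion, a standard prior for time series.

**Theorem 4.3.** *Let $d\ge2$. Suppose that every entry of $\Sigma^{-1}\Delta$ is positive and $\|\Delta\|_\infty<10^{-3}$. Then $W_2(\mu_t,\pi)\to0$. However, for every coordinate $j$, all rounds $t\ge j+2$ are ordinary, with*

$$
\gamma_{t,j}\le5\sqrt j\,2^{-j},
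$$

*and*

$$
\mathrm{KL}(\mu_t|\pi)\ge\frac1{18}\qquad\text{for all }1\le t\le\frac{2^d}{100\sqrt d}.
$$

*Proof.* See App. B.5. ∎

The admissible initial means form an open set with $m_\pi$ in its closure, so the initial error can be arbitrarily small. For $d=100$, the sampler stays away for more than $10^{27}$ iterations. By comparison, the eigenvalues of $\Sigma^{-1}$ lie in $[d^{-2},4]$. Gradient descent with rate $1/4$ therefore contracts $W_2$ by a factor $1-1/(4d^2)$ at every step.

The mechanism is as follows. Translating a stretch of the walk changes no force in its interior. The gamblers there keep winning, and nearly double their bets in each round. The influence of the pinned endpoint advances by one coordinate per round. When it reaches coordinate $j$, that gambler loses its entire reward and records a force of order $2^j/\sqrt j$, which it never forgets.

The same proof shows that no iteration bound of the form $C(\kappa)d^p$, with $p$ fixed, can hold.

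**Corollary 4.4.** *For every integer $\ell\ge27$ and infinitely many $d$, there is a covariance $\Sigma$ with condition number at most $16\ell^2$, and there are initial means arbitrarily close to $m_\pi$, such that $\mathrm{KL}(\mu_t|\pi)\ge1/18$ for all $1\le t\le\frac1{90}(d/\ell^2)^{\ell/6}$.*

*Proof.* See App. B.5. ∎

These trajectories also occur in Coin SVGD with a Gaussian kernel of fixed bandwidth. If all particles start at $m_0$, then (3) equals $-\nabla U$, and each particle follows $m_t$. The initial forces are nonzero, so any finite number of iterations depends continuously on the starting configuration. Every sufficiently tight initial cloud therefore tracks $m_t$ throughout the stated period.

### 4.4 The Median Heuristic

Finally, consider Coin SVGD with any $U\in C^1$ and $N\ge2$. Take $k(x,x')=e^{-\|x-x'\|^2/h}$ and $h=\mathrm{med}^2/\log N$, where $\mathrm{med}$ is the current median pairwise distance.

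Start from $x_0^i=m+\sigma\xi^i$, with the $\xi^i$ distinct. Suppose every repulsion coordinate $\rho^i_j=r^i_j(\xi)$ is nonzero. Put $v^i=m+\frac12\operatorname{sgn}\rho^i$, a vertex of the unit cube centred at $m$.

**Proposition 4.5.** *For all sufficiently small $\sigma>0$, every ordinary round satisfies $\gamma^i_{t,j}\le4\sigma M^i_{t,j}/|\rho^i_j|$.*

*Suppose also that $v^i\ne v^l$ for more than half of the pairs. Then there is a constant $C$, independent of $\sigma$, such that all rounds $1\le t\le1/(C\sigma)$ are ordinary, with*

$$
\frac{\sigma}{4|\rho^i_j|}\le\gamma^i_{t,j}\le\frac{4\sigma}{|\rho^i_j|},\qquad\|x^i_t-v^i\|\le C\sigma t .
$$

*Proof.* See App. B.6. ∎

For two particles, the hypotheses hold whenever $\xi^1$ and $\xi^2$ differ in every coordinate. The particles jump to vertices that do not depend on the target, and then perform SVGD with rates proportional to $\sigma$.

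## 5. Discussion

Adaptive coin sampling does learn learning rates, and they range from the Newton step to exponentially small values. Both of our negative results arise from the running maximum $L_t$, which turns a brief large force into a lasting small rate. This suggests studying variants that restart or discount their accumulators.

Several questions remain. Theorem 3.4 assumes boundedness, and we have not shown that this holds for every smooth strongly convex objective. The proof of Theorem 4.3 shows that excursions can be exponentially large in the dimension. Theorem 3.4 also does not cover Coin SVGD, whose force is generally not a gradient. Finally, our lower bounds use an exact translation invariance of the interactions. We do not know whether a delay exponential in $d$ is possible for Gaussians of bounded condition number.

## References

Arbel, M., Korba, A., Salim, A., and Gretton, A. Maximum mean discrepancy gradient flow. *NeurIPS*, 2019.

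Cutkosky, A. and Boahen, K. Online learning without prior information. *COLT*, 2017.

Ivgi, M., Hinder, O., and Carmon, Y. DoG is SGD's best friend: A parameter-free dynamic step size schedule. *ICML*, 2023.

Korba, A., Aubin-Frankowski, P.-C., Majewski, S., and Ablin, P. Kernel Stein discrepancy descent. *ICML*, 2021.

Krichevsky, R. and Trofimov, V. The performance of universal encoding. *IEEE Trans. Inf. Theory*, 27, 1981.

Liu, Q. and Wang, D. Stein variational gradient descent: A general purpose Bayesian inference algorithm. *NeurIPS*, 2016.

Łojasiewicz, S. Une propriété topologique des sous-ensembles analytiques réels. In *Les Équations aux Dérivées Partielles*, CNRS, 1963.

Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.

Orabona, F. and Tommasi, T. Training deep networks without learning rates through coin betting. *NeurIPS*, 2017.

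Peng, Y., Tang, Z., and Jia, W. The cost of an unknown horizon for the last iterate of clipped SGD under heavy-tailed noise. arXiv:2610.33381, 2026.

Polyak, B. T. Gradient methods for the minimisation of functionals. *USSR Comput. Math. Math. Phys.*, 3, 1963.

Sharrock, L. and Nemeth, C. Coin sampling: Gradient-based Bayesian inference without learning rates. *ICML*, 2023.

Traoré, C. and Pauwels, E. Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Oper. Res. Lett.*, 49, 2021.

Ward, R., Wu, X., and Bottou, L. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. *JMLR*, 21, 2020.

## A. Properties of a Single Gambler

When discussing one round, we omit the index $t$ and write $+$ for $t+1$. We always have $|\beta|<1$ and $w\ge1$. If all previous bets are bounded by $M\ge1$, then $R\le M(H-L)$, and so

$$
w/H\le M/L. \tag{6}
$$

### A.1 Proposition 3.1

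In an ordinary round, $L_+=L$ and

$$
\beta_+-\beta=\frac{c-\beta|c|}{H_+},\qquad w_+-w=\theta\,\frac{cy}{L}.
$$

Here $\theta=1$ if $R+cy\ge0$, and $\theta=R/|cy|$ otherwise. Substituting into $y_+-y=w_+(\beta_+-\beta)+\beta(w_+-w)$ gives (4).

The upper bound in (5) follows from (6) and $w\beta^2\le|y|$. For the lower bound, if $c\beta\le0$ then the first term of (4) is at least $1/H_+$. Otherwise $\theta=1$, and $\gamma\ge(1-|\beta|+\beta^2)/H_+\ge3/(4H_+)$. ∎

We will also need a version that ignores bets made before a total loss. Suppose that $R_\tau=0$, that rounds $\tau,\dots,t$ are ordinary, and that $|y_s|\le B$ in these rounds, where $B\ge1/2$. Since $H_\tau\ge2L$,

$$
w_{t+1}\le1+B(H_{t+1}-H_\tau)/L\le BH_{t+1}/L.
$$

Using $|\beta_t|\le B$ in (4) gives

$$
\gamma_t\le B(1+2B)/L. \tag{7}
$$

### A.2 Records

For any round with $L>0$, put $\delta=L_+/L-1$ and $\tilde c=c/(1+\delta)$. Replacing $c$ by $\tilde c$ makes the round ordinary. We mark the resulting new state and learning rate with tildes. If the outcomes are bounded, then $\sum_t\delta_t<\infty$.

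**Lemma A.1.** *If all bets are bounded by $M\ge1$, then*

$$
\tilde w-\delta w\le w_+\le\tilde w,\qquad|y_+-y-\tilde\gamma c|\le8M\delta .
$$

*Proof.* The first claim follows from $c/L_+=\tilde c/L$ and $0\le R/L-R/L_+\le\delta w$.

For the second, $|S_+-\tilde S|=\delta L$ and $H_+-\tilde H=2\delta L$. Hence $|\beta_+-\tilde\beta|\le3\delta L/H_+$. By (6), $w|\tilde\beta|\le w(|S|+L)/H\le2M$, and

$$
|y_+-\tilde y|\le w_+|\beta_+-\tilde\beta|+\delta w|\tilde\beta|\le5M\delta .
$$

Finally, $\tilde y=y+\tilde\gamma\tilde c$, and $\tilde\gamma|c-\tilde c|\le3M\delta$ by (5). ∎

### A.3 Non-Summable Outcomes

**Lemma A.2.** *If the bets and outcomes are bounded and $\sum_t|c_t|=\infty$, then $\tilde\gamma_t\to0$.*

*Proof.* Let $M\ge1$ bound the bets. We have $H_t\to\infty$ and $\tilde\gamma\le2(w+M)/H+M|\beta|/L$. It suffices to show that $\beta_t\to0$ and $w_t/H_t\to0$.

*The betting fraction.* We adapt the entropy bound of Krichevsky & Trofimov (1981). Put $H^\pm=(H\pm S)/2$. These quantities are positive and nondecreasing. Define

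$$
E=H^+\log\frac{2H^+}{H}+H^-\log\frac{2H^-}{H}.
$$

Pinsker's inequality gives $E\ge H\beta^2/2$. As a function of $(H^+,H^-)$, the partial derivatives of $E$ are $\log(2H^\pm/H)$, and their sum is nonpositive.

Suppose $c>0$; the other sign is symmetric. The round adds $c$ to $H^+$, and then adds $(L_+-L)/2$ to both $H^+$ and $H^-$. The second change cannot increase $E$. Hence

$$
E_+-E\le c\log(1+\beta)+c\log(H^+_{t+1}/H^+_t).
$$

Put $\lambda=c/L_+\le1$. By $E\ge0$ and concavity of the logarithm,

$$
\frac{E_+}{L_+}-\frac EL\le\log(1+\lambda\beta)+\log\frac{H^+_{t+1}}{H^+_t}\le\log\frac{\tilde w}{w}+\log\frac{H^+_{t+1}}{H^+_t}.
$$

Also $\tilde w\ge\max(1,w-M)\ge w/(M+1)$. Lemma A.1 therefore gives $w_+\ge(1-(M+1)\delta)\tilde w$. Sum from a time after which $(M+1)\delta_t\le1/2$. Since $\sum\delta_t<\infty$, using (6) we obtain

$$
E_t/L_t\le\log w_t+\log(H_t^+H_t^-)+O(1)=O(\log H_t).
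$$

Thus $\beta_t\to0$.

*The wealth.* Fix $\eta>0$. Consider an interval $[s,t]$ throughout which $w_u\ge\eta H_u>1$. On this interval $|S_u|=|y_u|H_u/w_u\le M/\eta$.

For $s\le u<t$ the reward is not truncated, so $w_{u+1}\le w_u(1+a_uS_uc_u)$, where $a_u=1/(L_{u+1}H_u)$ is nonincreasing. Summation by parts gives

$$
\log\frac{w_t}{w_s}\le\frac12\sum_{u=s}^{t-1}a_u(S_{u+1}^2-S_u^2)\le\frac{a_sM^2}{2\eta^2}.
$$

For large $s$ this implies $w_t\le2w_s$. Since $H_t\to\infty$, every such run of times is finite. At the start of a late run, $w_s\le w_{s-1}+M\le\eta H_s+M$. Hence $\limsup_tw_t/H_t\le2\eta$, and $\eta$ was arbitrary. ∎

## B. Theoretical Results

### B.1 Theorem 3.4

Let $J$ be the set of coordinates with $\sum_t|c_{t,j}|=\infty$. For large $t$, define $x_t'$ by

$$
x'_{t,j}=x_{t,j}+\tilde\gamma_{t,j}c_{t,j}\quad(j\in J),\qquad x'_{t,j}=x_{t,j}\quad(j\notin J).
$$

Put $e_t=x_{t+1}-x'_t$ and $a_t=\sum_{j\in J}\tilde\gamma_{t,j}c_{t,j}^2$. Lemma A.1 and (5) give $\sum_t\|e_t\|<\infty$.

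Let $\Lambda$ be a Lipschitz constant for $\nabla F$ on a ball containing the closure of the trajectory in its interior. By Lemma A.2, $\tilde\gamma_{t,j}\to0$ for $j\in J$. Hence $x_{t+1}-x_t\to0$ and, for large $t$,

$$
F(x'_t)\le F(x_t)-a_t/2. \tag{8}
$$

Since $F(x_{t+1})\le F(x_t')+O(\|e_t\|)$, the values $F(x_t)$ converge and $\sum_ta_t<\infty$.

The set of accumulation points is connected, because the sequence is bounded and its steps vanish. By Assumption 3.3, it lies in $\{F=F^*\}$ and meets $\mathcal M$. The well is both open and closed in that level set. Hence $x_t$ and $x_t'$ approach $\mathcal M$.

Near these accumulation points, a gradient step with rate $1/\Lambda$ stays in $O$, so $\|\nabla F\|^2\le2\Lambda(F-F^*)$. Write $u_t=F(x_t)-F^*$ and $u_t'=F(x'_t)-F^*$. Then

$$
u_{t+1}\le u_t'+\sqrt{2\Lambda u_t'}\,\|e_t\|+\tfrac\Lambda2\|e_t\|^2=\big(\sqrt{u'_t}+\sqrt{\Lambda/2}\,\|e_t\|\big)^2 .
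$$

Together with (8), this gives

$$
\sqrt{u_{t+1}}\le\sqrt{u_t}-\frac{a_t}{4\sqrt{u_t}}+\sqrt{\Lambda/2}\,\|e_t\|.
$$

We may assume $u_t>0$, since otherwise $c_t=0$ and the algorithm has stopped. As $u_t\le C\|c_t\|^2$, summation yields $\sum_ta_t/\|c_t\|_1<\infty$.

Suppose $J$ is nonempty. Put $p_t=\sum_{j\in J}|c_{t,j}|$, $p_t'=\|c_t\|_1-p_t$ and $\mathsf H_t=\sum_{j\in J}H_{t,j}$. By (5) and Cauchy–Schwarz,

$$
\frac{a_t}{\|c_t\|_1}\ge\frac{3p_t^2}{4\mathsf H_{t+1}(p_t+p'_t)}\ge\frac{3(p_t-p'_t)}{4\mathsf H_{t+1}}.
$$

Now $\sum p'_t<\infty$ and $\mathsf H_{t+1}-\mathsf H_t\le2p_t$. Therefore $\sum_t(1-\mathsf H_t/\mathsf H_{t+1})<\infty$. This forces $\mathsf H_t$ to be bounded, a contradiction.

Thus $\sum_t\|c_t\|<\infty$. In particular $c_t\to0$, so records eventually cease. The increments of $S,H,R$ are summable, so every state converges. The claims about the rates follow from (4) and (5).

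Finally, suppose $F$ is strongly convex. Bounded gradients then imply bounded iterates. The derivation of $\sum a_t<\infty$ did not use Assumption 3.3. Since $H_{t,j}=O(t)$, it gives $\sum_tt^{-1}\sum_{j\in J}c_{t,j}^2<\infty$. The other coordinates of $c_t$ tend to zero, so $\liminf\|c_t\|=0$. The minimiser is therefore an accumulation point, and it forms a nondegenerate well. ∎

### B.2 Proposition 3.5

We prescribe the outcomes and then recover $F$. Take $c_0=1$ and $c_1=1/2$. Then $y_1=1/2$, $y_2=3/4$, $L_2=1$ and $(S_2,H_2,R_2)=(3/2,5/2,1/4)$. Near this state, for small $c$ of either fixed sign, (4) is a smooth positive function of $(S,H,R,c)$.

For large $t_0$, let $a_t=1/((t+t_0)\log^2(t+t_0))$ and $x^*=3/4+a_2$. For $t\ge2$, use the intermediate value theorem to choose $c_t$ of sign $(-1)^t$ with

$$
\gamma_t|c_t|=a_t+a_{t+1}.
$$

Each round changes the state by $O(a_t)$, and $\sum a_t=O(1/\log t_0)$. The state therefore stays in the required neighbourhood. We obtain $y_t=x^*-(-1)^ta_t$ and $\gamma_{t+2}-\gamma_t=O(a_t)$.

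Uniformly in $t$ as $t_0\to\infty$, we have $a_t^2=o(a_t-a_{t+2})$. Hence

$$
\frac{|c_t|-|c_{t+2}|}{a_t-a_{t+2}}=\frac2{\gamma_t}+o(1).
$$

The piecewise linear function through the points $(y_t,c_t)$ and $(x^*,0)$ thus has all its slopes in a compact subset of $(-\infty,0)$. Extend it with slope $-1$ and call it $-F'$. ∎

### B.3 Corollary 4.1

Theorem 3.4 gives $\sum_t\|m_t-m_\pi\|<\infty$, which is the first claim. The chi-squared divergence satisfies $\chi^2(\mu_t|\pi)=e^{2F(m_t)}-1=O(\|m_t-m_\pi\|^2)$. Using $\mathrm{KL}\le\chi^2$ and the triangle inequality in $L^2(\pi)$,

$$
\mathrm{KL}\Big(\frac1T\sum_{t=1}^T\mu_t\,\Big|\,\pi\Big)\le\Big(\frac1T\sum_{t=1}^T\sqrt{\chi^2(\mu_t|\pi)}\Big)^2=O(T^{-2}).\qquad∎
$$

### B.4 Theorem 4.2

The coordinates decouple. By the invariances of (1), we may take $c_t=D-y_t$ with $D=|\Delta_j|$, provided we divide the rates by $\sigma_j^2$. In ordinary rounds, $c_{t+1}=(1-\gamma_t)c_t$. If $D=0$, nothing moves. Otherwise $y_1=1/2$, which also settles $D=1/2$.

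**The case $D>1/2$.** Put $u_t=c_t/D$. We show by induction that $u_t\in(0,1)$ for $t\ge1$. If this holds up to time $t$, then $L=D$ and $H=S+D$. Thus $\beta\in[1/2,1)$, $D/H=1-\beta$ and $w/D=(1-u)/\beta$. Formula (4) becomes

$$
\gamma=\frac{1-u}{\beta}\Big[(1-\beta)^2\frac{1+u\beta}{1+u(1-\beta)}+\beta^2\Big].
$$

The inner fraction lies in $[1,1+u]$. Therefore

$$
(1-u)g(\beta)\le\gamma\le(1-u^2)g(\beta),\qquad g(\beta)=2\beta+\frac1\beta-2\in[2\sqrt2-2,1]. \tag{9}
$$

In particular $0<\gamma<1$, which closes the induction.

For the odds $o_t=u_t/(1-u_t)$, the lower bound in (9) gives

$$
\frac{o_{t+1}}{o_t}\le\frac{1-g+gu}{1+gu}\le\frac1{1+g}<0.55 .
$$

Since $o_1=2D-1$, we obtain $c_t\le2D^2(0.55)^{t-1}$. This implies the stated error bound.

The sequence $\beta_t$ increases, so (9) gives $\gamma_t\to g(\beta_\infty)$. Also $w_{t+1}\le w_t(1+u_t)$, whence $D\le w_\infty\le e^{S_\infty/D}$. As $D\to\infty$, it follows that $\beta_\infty=S_\infty/(S_\infty+D)\to1$, and $g(\beta_\infty)\to1$.

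**The case $0<D<1/2$.** We first check that

$$
L_3\ge\max(D,\tfrac14),\quad0.95\le H_3\le1.5,\quad w_3\le1.1,\quad|c_3|\le\epsilon:=\tfrac1{160}. \tag{10}
$$

If $D<1/4$, direct substitution gives

$$
L_3=c_2=\frac{\frac12-D-D^2}{1-D}\in[\tfrac14,\tfrac12],\quad H_3=\tfrac12+2c_2,\quad w_3=1,\quad c_3=\frac{D^2(1-4D)}{2(1-D)H_3}.
$$

Since $D^2(1-4D)\le1/108$, we have $0<c_3\le1/162$.

If $D\ge1/4$, put $b=y_2=(4D-1)/(1+2D)\in[0,1/2)$. Then $L_3=D$ and

$$
H_3=1-\frac{b(1-2b)}{4-2b},\qquad w_3=1+\frac{b(1-b)(1-2b)}{1+b},
$$

$$
c_3=-\frac{b(1-b)^2(1-2b)^3}{(4-2b)(1+b)(4-3b+2b^2)}.
$$

Here $b(1-2b)\le1/8$ and $b(1-b)(1-2b)<0.1$. Moreover, $(4-2b)(1+b)\ge4$ and $4-3b+2b^2\ge4(1-b)^2$. Hence $|c_3|\le b(1-2b)^3/16<\epsilon$. This proves (10).

We now prove by induction that

$$
|c_{3+2i}|\le0.8^i\epsilon,\qquad|c_{4+2i}|\le1.5\cdot0.8^i\epsilon\qquad(i\ge0). \tag{11}
$$

Suppose these bounds hold up to time $t$. Then $|c_s|<0.01$ for $3\le s\le t$, and $\sum_{s=3}^t|c_s|<0.08$. These rounds are ordinary, with $|y_s|/L\le1.04$ and $\beta_s\in[-0.01,0.51]$. Consequently,

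$$
H_{t+1}\le1.58,\qquad\frac{w_{t+1}}{H_{t+1}}\le\frac{1.1+1.04\cdot0.08}{0.95}<1.25 .
$$

By (4) and (5), $\gamma_t\in[0.47,2.5]$, and $\gamma_t\le1.3$ if $c_t>0$.

Thus $|c_{t+1}|\le1.5|c_t|$. Moreover, $|c_{t+1}|>0.53|c_t|$ is possible only when $c_t<0<c_{t+1}$. This cannot happen twice in succession, so any two consecutive rounds multiply $|c|$ by at most $1.5\cdot0.53<0.8$. This proves (11). Together with $|c_t|\le1/2$ for $t\le2$, it gives the error bound. ∎

### B.5 Theorem 4.3 and Corollary 4.4

**A layered model.** Partition the coordinates into layers $V_1,\dots,V_K$, with $K\ge2$. Suppose their sizes satisfy $q_j=n_{j+1}/n_j\in[0.9,1]$ for $j<K$, and put $q_K=0$. Define $\Sigma$ by

$$
z^\top\Sigma^{-1}z=\sum_{i\in V_1}z_i^2+\sum_{j=2}^K\frac1{n_{j-1}}\sum_{i\in V_j,\ i'\in V_{j-1}}(z_i-z_{i'})^2 . \tag{12}
$$

The random walk is the case $n_j=1$, $K=d$.

Take $\Delta$ constant on layers, with $\|\Delta\|_\infty<10^{-3}$ and $b=\Sigma^{-1}\Delta$ positive. All iterates are then constant on layers, so we index them by $j$. Put $z_{t,j}=y_{t,j}-\Delta_j$, and set all quantities with index $j=0$ to zero. The outcomes are

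$$
\begin{aligned}
c_{t,j}&=b_j+(y_{t,j-1}-y_{t,j})+q_j(y_{t,j+1}-y_{t,j})\\
&=(z_{t,j-1}-z_{t,j})+q_j(z_{t,j+1}-z_{t,j}).
\end{aligned} \tag{13}
$$

The identity $\Delta_j-\Delta_{j-1}=b_j+q_j(\Delta_{j+1}-\Delta_j)$ shows by backward induction that $\Delta_j$ is increasing and $b_j<10^{-3}$.

Under a constant positive outcome, (1) gives $\beta_t=t/(t+1)$, $w_1=1$ and $w_{t+1}=w_t(2t+1)/(t+1)$. The bets are then

$$
Y_t=\frac t{t+1}\binom{2t}t2^{-t}.
$$

Thus $Y_1=1/2$, $Y_2=1$ and $Y_3=15/8$. For $t\ge1$,

$$
\frac{Y_{t+1}}{Y_t}=\frac{(t+1)(2t+1)}{t(t+2)}\ge1.8,\qquad Y_t\ge\frac t2,\qquad Y_t\ge\frac{2^t}{4\sqrt t}.
$$

**The trajectory.** We prove the following statements for all layers, by simultaneous induction on time:

- (a) $y_{t,j}=Y_t$ for $t\le j$.
- (b) $y_{j+1,j}\in[-0.5,-0.49]$.
- (c) $|z_{t,j}|\le0.501$ for $t\ge j+1$.

Note that (c) implies $|y_{t,j}|\le0.502$. The update of layer $j$ in round $t$ falls into one of four cases.

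*Growth: $t<j$.* By (a), the layer and its neighbours all bet $Y_t$. For $j=1$ this holds because $Y_0=0$. Thus $c_{t,j}=b_j$ and $y_{t+1,j}=Y_{t+1}$.

*Collapse: $t=j$.* The outcome is $-P_j$, where $P_j=Y_j-y_{j,j-1}-b_j$. By (b),

$$
Y_j-0.001\le P_j\le Y_j+0.5,\qquad P_j\ge Y_j+0.48\ \text{ if }j\ge2.
$$

The reward before this round is $b_j(w_j-1)\le2b_jY_j<P_jY_j$, so it is reset to zero. The new maximum is $P_j$, and

$$
y_{j+1,j}=\frac{jb_j-P_j}{jb_j+2P_j}.
$$

Since $jb_j/P_j<0.003$, this proves (b), and also (c) at time $j+1$.

*Rebound: $t=j+1$ and $j<K$.* The next layer now bets $Y_{j+1}$. By (13), the outcome $Q_j$ satisfies

$$
Q_j\ge-0.502+1.9\cdot0.49+0.9Y_{j+1}=0.429+0.9Y_{j+1}>P_j .
$$

In particular $Q_j\ge2.11$ for $j\ge2$. For $j=1$ the term $-0.502$ is absent, so $Q_1\ge1.83$. The outcome opposes the bet, so the reward remains zero. The new maximum is $Q_j$, and

$$
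y_{j+2,j}=\frac{jb_j-P_j+Q_j}{jb_j+P_j+2Q_j}\in[0,\tfrac12]. \tag{14}
$$

This gives (c) at time $j+2$.

*All later rounds.* These are $t\ge j+2$ for $j<K$, and $t\ge K+1$ for $j=K$. The layer and its neighbours satisfy (c), which gives the following bounds.

| Layer | Upper bound on $\lvert c_{t,j}\rvert$ | Running maximum $L$ |
|---|---|---|
| $j=1$ | $1.503$ | $Q_1\ge1.83$ |
| $1<j<K$ | $2.004$ | $Q_j\ge2.11$ |
| $j=K$ | $1.002$ | $P_K\ge1.48$ |

The round is therefore ordinary. Applying (7) with $B=0.502$ gives $\gamma=\gamma_{t,j}\le1.01/L$. The update is

$$
z_{t+1,j}=(1-(1+q_j)\gamma)z_{t,j}+\gamma z_{t,j-1}+q_j\gamma z_{t,j+1}.
$$

For $j\ge2$ this is a convex combination. For $j=1$ we have $z_{t,0}=0$ and $\gamma<2/3$, so $|1-(1+q_1)\gamma|+q_1\gamma\le1$. In both cases (c) is preserved. The induction is complete.

**Proof of Theorem 4.3.** The trajectory is bounded, so Corollary 4.1 gives convergence. In the later rounds $L\ge Y_j$, and hence $\gamma_{t,j}\le1.01/Y_j\le5\sqrt j\,2^{-j}$.

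By (12),

$$
\mathrm{KL}(\mu_t|\pi)=\frac12\sum_jn_j(z_{t,j}-z_{t,j-1})^2 .
$$

It suffices to find one increment of size at least $1/3$. For $1\le t\le K$, statements (a) and (b) give $z_{t,t}-z_{t,t-1}\ge0.499$.

At time $t=K+1$, statement (b), equation (14) and $\Delta_K>\Delta_{K-1}$ give $z_{t,K-1}-z_{t,K}\ge0.49$. Each subsequent round changes this difference by at most

$$
1.01\Big(\frac{2.004}{0.9Y_K}+\frac{1.002}{Y_K}\Big)<\frac{3.3}{Y_K}.
$$

The difference therefore exceeds $1/3$ at all times between $K+1$ and $K+1+Y_K/25$. Hence

$$
\mathrm{KL}(\mu_t|\pi)\ge1/18\qquad(1\le t\le Y_K/25). \tag{15}
$$

Taking $K=d$ proves the theorem. ∎

**Proof of Corollary 4.4.** Set $n_K=\ell$ and $n_j=\lceil n_{j+1}\ell/(\ell-1)\rceil$. For $j<K$,

$$
0.9\le(1+3/\ell)^{-1}\le q_j\le1-1/\ell .
$$

The absolute row sums of $\Sigma^{-1}$ are at most $4$. For an arbitrary vector $z$, let $\zeta_j$ be its norm on $V_j$. Applying Cauchy–Schwarz in (12), and then the triangle inequality, gives

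$$
z^\top\Sigma^{-1}z\ge\zeta_1^2+\sum_{j\ge2}(\zeta_j-\sqrt{q_{j-1}}\,\zeta_{j-1})^2\ge\big(1-\sqrt{1-1/\ell}\big)^2\|z\|^2\ge\frac{\|z\|^2}{4\ell^2}.
$$

The condition number is thus at most $16\ell^2$.

Also $d\le\ell n_1\le\ell^2e^{3K/\ell}$. Since $\log1.8>1/2$,

$$
Y_K/25\ge1.8^K/90\ge(d/\ell^2)^{\ell/6}/90 .
$$

Choose $\Delta=\varepsilon\Sigma\mathbf 1$ with $\varepsilon>0$ small, apply (15), and let $K$ range over the integers at least $2$. ∎

### B.6 Proposition 4.5

Under the median heuristic, $r$ is translation invariant and homogeneous of degree $-1$. Hence $c^i_0=\rho^i/\sigma+O(1)$. For small $\sigma$,

$$
0.9\,|\rho^i_j|/\sigma\le L^i_{1,j}\le1.1\,|\rho^i_j|/\sigma,\qquad x^i_1=v^i+\sigma\xi^i .
$$

Since $L$ never decreases, (5) proves the first claim.

For the second, let $\mathcal K=\{x:\|x^i-v^i\|\le1/4\text{ for all }i\}$. Distinct vertices are at distance at least $1$, so $\mathrm{med}\ge1/2$ on $\mathcal K$. The forces on $\mathcal K$ are thus bounded by a constant $B$ independent of $\sigma$.

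Suppose $x_1,\dots,x_t\in\mathcal K$ and $\sigma$ is small. Then rounds $1,\dots,t$ are ordinary, and all bets so far have size at most $1$. By the first claim, $\|x^i_{t+1}-v^i\|\le C_1\sigma t$ for a constant $C_1$. Also $H_{t+1}\le2L_1+Bt$ for every gambler.

Choose $C\ge4C_1$ so large that $t\le1/(C\sigma)$ implies $Bt\le L_1/2$ for every gambler. By induction, the configuration stays in $\mathcal K$ throughout this period. Finally, (5) gives

$$
\gamma^i_{t,j}\ge0.3/L^i_{1,j}\ge\sigma/(4|\rho^i_j|).\qquad∎
$$
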